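# The penalty threshold of the manifold augmented Lagrangian method on random sparse principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the penalty parameter of the manifold inexact augmented Lagrangian method must be before a solution of sparse principal component analysis locally minimizes its own subproblem. We study the usual Gaussian test problem with $m\ge4$ samples and $r\le m-1$ components, both fixed, as the number $n$ of variables grows. The Lipschitz constant of the gradient is then of order $n$. When the regularization parameter is proportional to $\sqrt n$, below a critical ratio, a fixed fraction of the loadings vanishes. We prove that the threshold at a global minimizer is then of exact order $n^{3/2}$, and we find its limit law. No nearly optimal KKT pair has a threshold of smaller order. For a fixed regularization parameter and $r\ge2$, we prove a lower bound of order $n^{5/4}/\sqrt{\log n}$ at all nearly optimal KKT pairs, with probability tending to one.

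*Keywords:* augmented Lagrangian method; Moreau envelope; penalty parameter; sparse principal component analysis; Gaussian random field.

## 1. Introduction

Augmented Lagrangian methods are a standard tool for nonsmooth optimization on manifolds. The manifold inexact augmented Lagrangian method (MIALM) of Deng & Peng (2023) uses the Moreau envelope to obtain a smooth subproblem, and raises its penalty parameter $\rho$ whenever feasibility improves too slowly. A common test for such methods is sparse principal component analysis (SPCA):

$$
\min_{X\in \mathrm{St}(n,r)} F(X):=-\|BX\|^2+\mu\|X\|_1 . \tag{1.1}
$$

Here $B\in\mathbb R^{m\times n}$ is a Gaussian matrix whose columns have been centred and normalized (Chen *et al.*, 2020; Deng & Peng, 2023).

Write $\lambda_{\max}=\lambda_{\max}(B^TB)$, which is asymptotic to $n/(m-1)$ for fixed $m$. The gradient of the smooth term has Lipschitz constant $2\lambda_{\max}$, so one might expect a penalty of that order to suffice. Deng and Peng do start their compressed modes experiments at half the largest eigenvalue. For SPCA, however, they start at $\lambda_{\max}^2/2$. This suggests a question: *how large must $\rho$ be before a solution of (1.1) minimizes its own subproblem, even locally and with an exact multiplier?*

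We call this value the penalty threshold. Our results, for fixed $m\ge4$ and $r\le m-1$, are as follows.

1. Let $\mu$ be fixed and $r\ge2$. With probability tending to one, every nearly optimal KKT pair has threshold at least $c\,n^{5/4}/\sqrt{\log n}$ (Theorem 4.1).

2. Let $\mu/\sqrt n$ be fixed and below a critical value, so that the fraction of zero loadings has a limit in $(0,1)$. The threshold at a global minimizer, divided by $n^{3/2}$, converges in distribution to a positive finite random variable. All nearly optimal KKT pairs obey a lower bound of the same order (Theorem 5.6). In this regime the correct scale is therefore $\lambda_{\max}^{3/2}$.

3. If the subproblems are solved to second order, the MIALM must raise its penalty to these levels in order to approach a nearly optimal point. In the second regime, the subproblem Hessian at such a point is either indefinite or has condition number at least of order $n$, whatever the penalty (Section 6).

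Informally, the cause is the rotational symmetry of the law of the data. It produces a continuum of almost optimal points whose multipliers differ. With one multiplier held fixed, the subproblem undervalues the other points, and only sampling fluctuations oppose a drift towards them.

**Notations:** $\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^TX=I\}$ carries the Frobenius metric. The Euclidean and Frobenius norms are written $\|\cdot\|$, and the entrywise $\ell_1$ norm is $\|\cdot\|_1$. The matrix $\Xi_J$ keeps the entries of $\Xi$ indexed by $J$ and is zero elsewhere. We put $\mathrm{soft}(t,\tau)=\mathrm{sign}(t)(|t|-\tau)_+$.

**Organization:** Section 2 reviews related works, and Section 3 defines the threshold. Sections 4 and 5 treat the two regimes. Section 6 draws consequences for the algorithm, and Section 7 concludes.

## 2. Related works

### 2.1 *The size of the penalty parameter*

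Under second-order sufficiency, a solution minimizes its augmented Lagrangian locally for all large $\rho$ (Debreu, 1952; Bertsekas, 1982). Local linear convergence for large penalties is known without uniqueness of multipliers (Fernández & Solodov, 2012). Manifold versions are due to Zhou *et al.* (2022) and, without uniqueness, Zhou *et al.* (2023). Chen & Huang (2026) study the relevant constraint geometry for sparse Stiefel problems. These results concern one fixed instance. We know of no earlier estimate of how the threshold for (1.1) grows with the dimension.

The algebraic obstruction that we exploit is known. If a null vector of the reduced Hessian is not a null vector of the full Hessian, no finite penalty makes the augmented Hessian semidefinite (Anstreicher & Wright, 2000). We show that random SPCA approaches this situation, and we determine the rate.

Worst-case analyses let the penalty grow with the requested accuracy (Xu *et al.*, 2024). Recent single-loop methods use a constant penalty (Li *et al.*, 2026; Si *et al.*, 2026). They do not minimize the MIALM subproblem, and our bounds do not restrict their parameters.

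### 2.2 *Reduction to the sample space*

Journée *et al.* (2010) use soft thresholding to rewrite related SPCA models in the sample space. We use that idea while retaining the orthogonality of the loadings. It is classical that, when a population problem has many minimizers, a Gaussian process on the set of minimizers governs the empirical optimal value (Shapiro, 1991). We need the analogous statement for second derivatives.

## 3. Preliminaries for the MIALM on SPCA

**Assumption 3.1** The integers $d:=m-1\ge3$ and $1\le r\le d$ are fixed. The matrix $B$ is obtained from a standard Gaussian matrix by centring each column and scaling it to unit length.

With the sign of the multiplier reversed relative to Deng & Peng (2023), the subproblem is to minimize over $\mathrm{St}(n,r)$ the function

$$
\psi_{Z,\rho}(X)=-\|BX\|^2+\min_Y\Big\{\mu\|Y\|_1+\langle Z,X-Y\rangle+\frac\rho2\|X-Y\|^2\Big\}. \tag{3.1}
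$$

Iteration $k$ finds $X^{k+1}$ with $\|\operatorname{grad}\psi_{\bar Z^k,\rho_k}(X^{k+1})\|\le\epsilon_k$, where $\epsilon_k\to0$. It takes the corresponding minimizer $Y^{k+1}$ in (3.1) and sets

$$
Z^{k+1}=\bar Z^k+\rho_k(X^{k+1}-Y^{k+1})\in\mu\,\partial\|Y^{k+1}\|_1 .
$$

Projection of $Z^{k+1}$ onto a box gives $\bar Z^{k+1}$. The penalty is multiplied by a constant greater than one unless $\|X^{k+1}-Y^{k+1}\|_\infty$ has decreased by a prescribed factor.

A *KKT pair* $(X,Z)$ satisfies $X\in\mathrm{St}(n,r)$, $Z\in\mu\,\partial\|X\|_1$ and

$$
X\hat\Lambda+Z=2B^TBX\quad\text{for a symmetric }\hat\Lambda. \tag{3.2}
$$

For such a pair, $X$ is stationary for $\psi_{Z,\rho}$ and $\psi_{Z,\rho}(X)=F(X)$ for every $\rho$. At other points, $\psi_{Z,\rho}$ is nondecreasing in $\rho$.

For an index set $J$, define on the tangent space at $X$ the form

$$
\mathcal H^J_\rho(\Xi)=\langle\Xi,\Xi\hat\Lambda\rangle-2\|B\Xi\|^2+\rho\|\Xi_J\|^2. \tag{3.3}
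$$

We use the sets $J^-=\{(i,j):|Z_{ij}|<\mu\}$ and $J^+=\{(i,j):X_{ij}=0\}$. If they coincide, (3.3) is the Riemannian Hessian of the subproblem.

**Definition 3.2** The *penalty threshold* of a KKT pair is

$$
\rho^*(X,Z)=\inf\{\rho>0: X\text{ is a local minimizer of }\psi_{Z,\rho}\text{ on }\mathrm{St}(n,r)\}.
$$

The pair is *unstable at $\rho$* if $\mathcal H^{J^+}_\rho$ takes a negative value.

**Lemma 3.3** If a KKT pair is unstable at $\rho$, then $\rho^*\ge\rho$. If $\mathcal H^{J^-}_\rho$ is positive definite, then $\rho^*\le\rho$.

*Proof.* More generally, let $X$ be stationary for $\psi_{\bar Z,\rho}$, let $Y$ be the minimizer in (3.1), and put $Z=\bar Z+\rho(X-Y)$. Then (3.2) holds. The envelope is a sum of Huber functions of the entries. Locally these have curvature $\rho$ where $|Z_{ij}|<\mu$, curvature zero where $Y_{ij}\ne0$, and curvature in $[0,\rho]$ otherwise.

If $X+\Delta\in\mathrm{St}(n,r)$, then $\langle X\hat\Lambda,\Delta\rangle=-\frac12\langle\Delta,\Delta\hat\Lambda\rangle$. Reading (3.3) as a formula for all matrices, we obtain for small $\Delta$

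$$
\mathcal H^{J^-}_\rho(\Delta)\le2\psi_{\bar Z,\rho}(X+\Delta)-2\psi_{\bar Z,\rho}(X)\le\mathcal H^{\{Y=0\}}_\rho(\Delta). \tag{3.4}
$$

At a KKT pair take $\bar Z=Z$, so that $Y=X$. Both claims follow, because the limits of $\Delta/\|\Delta\|$ are exactly the unit tangent vectors. □

We now rescale. The columns of $B$ may be identified with $a_i/\sqrt d$, where the $a_i$ are independent and uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Let $x,z,\xi\in\mathbb R^r$ denote the $i$th rows of $\sqrt nX$, $Z/\mu$ and $\sqrt n\,\Xi$. We suppress the index $i$ and write $\mathbb E_n$ for the average over it. Put

$$
L=\frac{2n}d,\qquad\theta=\frac{\mu d}{2\sqrt n},\qquad\beta=\frac\rho L,\qquad\Lambda=\frac{\hat\Lambda}L,\qquad U=\mathbb E_n[ax^T].
$$

Then $\mathbb E_n[xx^T]=I$ and $F/L=-\frac12\|U\|^2+\theta\,\mathbb E_n\|x\|_1$. Equation (3.2) gives

$$
\Lambda x+\theta z=U^Ta,\qquad \Lambda=U^TU-\theta\,\mathbb E_n[zx^T]. \tag{3.5}
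$$

Tangency means that $\mathbb E_n[x\xi^T]$ is skew-symmetric. The form $\mathcal H_\rho^J/L$ becomes

$$
H_\beta(\xi)=\mathbb E_n[\xi^T(\Lambda+\beta D)\xi]-\|\mathbb E_n[a\xi^T]\|^2, \tag{3.6}
$$

where the diagonal zero–one matrix $D$ marks the entries of row $i$ that belong to $J$.

Let $\mathbb E$ denote expectation for a uniform point $a$ of the sphere, and let $t_1,\dots,t_d$ be its coordinates in any orthonormal basis. For Lipschitz $h$, the quantity $\mathbb E[t_2h(t_1)]$ is unchanged by rotation in the first two coordinates. Differentiating in the angle gives

$$
\mathbb E[t_2^2\,h'(t_1)]=\mathbb E[t_1h(t_1)]. \tag{3.7}
$$

This identity produces the cancellation behind both theorems.

## 4. A fixed regularization parameter

**Theorem 4.1** Suppose that Assumption 3.1 holds, $r\ge2$, and $\mu>0$ is fixed. There is $c>0$ such that, with probability tending to one, every KKT pair with $F(X)\le-(r-\frac12)n/d$ is unstable at every

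$$
\rho\le c\,n^{5/4}/\sqrt{\log n}.
$$

On the same event, all global minimizers satisfy this bound on $F$.

*Proof.* Put $\epsilon=\sqrt{\log n/n}$ and $\alpha=\mathbb E|t_1|$, and note that $\theta\asymp n^{-1/2}$. With probability tending to one, the following hold for all orthonormal $v,v'$ and all $\theta'\in[\theta,2\theta]$:

$$
\begin{gathered}
\mathbb E_n[aa^T]=I+O(\epsilon),\qquad \mathbb E_n|\langle a,v\rangle|=\alpha+O(\epsilon),\qquad \mathbb E_n\mathbf 1_{|\langle a,v\rangle|\le\theta'}=O(\theta),\\
\mathbb E_n\big[\langle a,v'\rangle^2\mathbf 1_{|\langle a,v\rangle|\le\theta'}\big]\le\alpha\theta'+O(\epsilon\sqrt\theta).
\end{gathered}\tag{4.1}
$$

Indeed, the last integrand has mean at most $\alpha\theta'$, by (3.7) with $h(t)=t-\mathrm{soft}(t,\theta')$. The last two integrands are bounded and have variance $O(\theta)$. Apply Bernstein's inequality on an $n^{-2}$-net of the parameters, which has polynomial size. Parameters off the net are covered by enlarging $\theta'$ by $O(n^{-2})$.

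The leading right singular vectors of $B$ give $\min F\le-(r-o(1))n/d$, which proves the last assertion.

*Structure of a KKT pair.* The bound on $F$ gives $\|U\|^2\ge r-\frac12$. Each singular value of $U$ is at most $1+O(\epsilon)$, so the smallest is bounded away from zero. Multiplying the first equation of (3.5) by $a^T$ and averaging gives $(\Lambda-I)U^T=O(\epsilon)$. Hence $\Lambda=I+O(\epsilon)$ and $U^TU=I+O(\epsilon)$. In particular,

$$
x=\Lambda^{-1}U^Ta-\theta\Lambda^{-1}z
$$

is uniformly bounded.

Fix $j\ne l$. Let $v$ be the normalized $j$th column of $U\Lambda^{-1}$, and choose a unit vector $v'\perp v$ within $O(\epsilon)$ of its $l$th column. Then $x_j=\langle a,v\rangle+O(\epsilon)$ and $x_l=\langle a,v'\rangle+O(\epsilon)$. Moreover, $x_j=0$ implies $|\langle a,v\rangle|\le\theta(1+O(\epsilon))$. By (4.1), the fraction of rows containing a zero is $O(\theta)$, and

$$
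\mathbb E_n|x_j|=\alpha+O(\epsilon),\qquad\mathbb E_n[x_l^2\mathbf 1_{x_j=0}]\le\alpha\theta+O(\epsilon\sqrt\theta). \tag{4.2}
$$

*A negative direction.* Take $J=J^+$ and define the skew matrix $\Omega$ by $\Omega x=(x_2,-x_1,0,\dots,0)^T$. Put

$$
W=\mathbb E_n\|D\Omega x\|^2,\qquad\Gamma=\mathbb E_n[D\Omega xx^T],\qquad\zeta=D\Omega x-\Gamma x .
$$

Then $W\le2\alpha\theta+O(\epsilon\sqrt\theta)$ and $\Gamma=O(\theta)$. Also $\mathbb E_n[\zeta x^T]=0$, $\mathbb E_n\|\zeta\|^2\le W$ and $\mathbb E_n\|\zeta\|=O(\theta)$. Writing $H_0(\cdot,\cdot)$ for the bilinear form, (3.5) and (4.2) yield

$$
\begin{aligned}
H_0(\Omega x)&=-\theta\,\mathbb E_n(|x_1|+|x_2|)=-2\alpha\theta+O(\theta\epsilon),\\
H_0(\Omega x,\zeta)&=-\theta\,\mathbb E_n[\zeta^T\Omega z]=O(\theta^2),\\
H_0(\zeta)&\le(1+O(\epsilon))W .
\end{aligned}
$$

Let $\gamma=\beta/(1+\beta)$. The direction $\xi=\Omega x-\gamma\zeta$ is tangent. We have $D\xi=(1-\gamma)D\Omega x+\gamma D\Gamma x$ and $\mathbb E_n\|D\Gamma x\|^2=O(\theta^3)$. Since $\beta(1-\gamma)\le1$,

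$$
\beta\,\mathbb E_n\|D\xi\|^2\le\beta(1-\gamma)^2W+O(\theta^2+\beta\theta^3).
$$

Adding these estimates and using $\gamma^2+\beta(1-\gamma)^2=\gamma$, we obtain

$$
H_\beta(\xi)\le-\frac{2\alpha\theta}{1+\beta}+O(\epsilon\sqrt\theta+\beta\theta^3).
$$

For a small constant $c'$ and large $n$, this is negative whenever $\beta\le c'\sqrt\theta/\epsilon$. Multiplication by $L$ completes the proof. □

## 5. A fixed sparsity level

In this section Assumption 3.1 holds and $\theta$ is fixed, that is, $\mu=2\theta\sqrt n/d$.

### 5.1 *The limiting problem*

For $s\ge0$ define

$$
\varphi(s)=\tfrac12s^2-\big(\mathbb E(s|t_1|-\theta)_+^2\big)^{1/2},\qquad\theta_c=\sup\{\theta:\min\varphi<0\}.
$$

Since $\varphi(1)\le\theta-\frac12$, we have $\theta_c\ge\frac12$. **We assume throughout that $0<\theta<\theta_c$.** For $\theta>\theta_c$, inequality (5.5) below shows that coordinate vectors are already optimal up to $o(n)$.

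**Lemma 5.1** The function $\varphi$ has a unique minimizer $s$, and $\varphi''(s)>0$. Put $\tau=\theta/s$ and $\lambda=\mathbb E[t_1\,\mathrm{soft}(t_1,\tau)]$. Then $\tau<\sqrt d/2$, $0<\lambda<1$, and

$$
s^2\,\mathbb E[\mathrm{soft}(t_1,\tau)^2]=\lambda^2,\qquad\mathbb E[t_2^2\mathbf 1_{|t_1|>\tau}]=\lambda. \tag{5.1}
$$

*Proof.* Let $M_k(\tau)=\mathbb E[(|t_1|-\tau)^k\mathbf 1_{|t_1|>\tau}]$ for $0<\tau<\sqrt d$. The density of $t_1$ is proportional to $(1-t^2/d)^{(d-3)/2}$ on $|t|<\sqrt d$, and is log-concave. Hence $M_2$, a convolution of log-concave functions, is log-concave. As $M_2'=-2M_1$ and $M_2''=2M_0$, it follows that $M_0M_2\le2M_1^2$ and that $\tau M_1/M_2$ increases with $\tau$.

With $\tau=\theta/s$, the equation $\varphi'(s)=0$ reads $s\sqrt{M_2}=M_2+\tau M_1$. The right-hand side is $\lambda$. A critical value is negative exactly when $\tau M_1<M_2$, and in that case

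$$
1-\varphi''(s)=\frac{\mathbb E[t_1^2\mathbf 1_{|t_1|>\tau}]-s^2}{\lambda}=\frac{\tau^2(M_0-M_1^2/M_2)}\lambda\le\frac{\tau^2M_1^2}{\lambda M_2}<1. \tag{5.2}
$$

The condition $\tau M_1<M_2$ defines an interval of values of $s$. Every critical point in it is a strict local minimizer, so there is only one.

Finally, $\tau M_1<M_2\le(\sqrt d-\tau)M_1$ gives $\tau<\sqrt d/2$. We have $0<\lambda<\mathbb Et_1^2=1$, and the second identity in (5.1) is (3.7). □

From now on $s,\tau,\lambda$ have these values. Since $2\tau^2<d$, the event $\{|t_1|>\tau,\ |t_2|>\tau\}$ has positive probability. We call this the *overlap property*.

For $V=[v_1,\dots,v_r]\in\mathrm{St}(d,r)$, put

$$
f_V(a)=\sum_{j=1}^r(|\langle a,v_j\rangle|-\tau)_+^2 .
$$

Let $G$ be the centred Gaussian field on $\mathrm{St}(d,r)$ with covariance $\operatorname{Cov}(f_V(a),f_{V'}(a))$.

### 5.2 *A finite-dimensional reduction*

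Regard $U\in\mathbb R^{d\times r}$ and $\Lambda\succ0$ as free variables, and define

$$
\begin{aligned}
\Phi(a;U,\Lambda)&=\max_{x\in\mathbb R^r}\{a^TUx-\tfrac12x^T\Lambda x-\theta\|x\|_1\},\\
S_n(U,\Lambda)&=\tfrac12\|U\|^2-\tfrac12\operatorname{tr}\Lambda-\mathbb E_n\Phi .
\end{aligned}
$$

Define $S$ likewise with $\mathbb E$ in place of $\mathbb E_n$. With $x$ denoting the maximizer,

$$
\nabla_US_n=U-\mathbb E_n[ax^T],\qquad\nabla_\Lambda S_n=\tfrac12(\mathbb E_n[xx^T]-I).
$$

By (3.5), a KKT pair with $\Lambda\succ0$ gives a critical point of $S_n$, at which $S_n=F/L$.

For $\sigma\in\{-1,0,1\}^r$, let $\Lambda_\sigma^\dagger$ be the inverse of the principal submatrix of $\Lambda$ on the support of $\sigma$, padded with zeros. Let $z=(U^Ta-\Lambda x)/\theta$. We assign a pattern $\sigma$ to $a$ by one of two rules: $\sigma=\mathrm{sign}\,x$, corresponding to $J^+$, or $\sigma_j=z_j\mathbf 1_{|z_j|=1}$, corresponding to $J^-$.

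Under either rule, the points with pattern $\sigma$ form a cell cut out by at most $2r$ open or closed half-spaces. On this cell, $\Phi$ and its parameter gradient agree with those of

$$
\Phi_\sigma=\tfrac12(U^Ta-\theta\sigma)^T\Lambda_\sigma^\dagger(U^Ta-\theta\sigma).
$$

We define second derivatives of $S_n$ by differentiating these pieces. Thus

$$
\nabla^2S_n[\dot U,\dot\Lambda]=\|\dot U\|^2-\mathbb E_n[y^T\Lambda_\sigma^\dagger y],\qquad y=\dot U^Ta-\dot\Lambda x. \tag{5.3}
$$

For $U$ of full rank, use the polar coordinates $U=VP$, with $V\in\mathrm{St}(d,r)$ and $P\succ0$. Put $w=(P,\Lambda)$ and $w_0=(sI,\lambda I)$. By rotational invariance, **$S$ depends only on $w$**. Let $\mathcal W$ be a sufficiently small closed ball about $w_0$.

**Lemma 5.2** The function $S$ is $C^2$ on $\mathcal W$. The samples can be realized on one probability space so that, almost surely, $\sqrt n(S_n-S)$ converges to a $C^2$ function uniformly on $\mathrm{St}(d,r)\times\mathcal W$, together with its first and second derivatives under either rule. At $w=w_0$ the limit is $\frac{s^2}{2\lambda}G(V)$.

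*Proof.* Consider the functions $p\mathbf 1_C$ on the sphere, where $p$ is a monomial of degree at most two and $C$ is an intersection of at most $2r$ half-spaces. They form a bounded VC-subgraph class, which is Donsker (van der Vaart & Wellner, 1996, Sections 2.5–2.6). By almost sure representation (*ibid.*, Section 1.10), we may assume that $\sqrt n(\mathbb E_n-\mathbb E)$ converges uniformly on this class to a centred Gaussian process $\mathbb G$ with bounded, $L^2$-continuous paths.

The function $\Phi$ and its first and piecewise second parameter derivatives are linear combinations of boundedly many members of this class, with continuous coefficients. For $w\in\mathcal W$, the half-spaces have normals close to $\pm sv_j$. The cells therefore vary continuously in measure, and the two rules differ only on null sets. This gives uniform convergence to continuous limits that do not depend on the rule.

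Along a smooth parameter curve, $\nabla\Phi$ is a Lipschitz selection of the finitely many smooth maps $\nabla\Phi_\sigma$. Its derivative agrees almost everywhere with that of the selected piece, so its increments are integrals of the piecewise Hessian. Taking expectations shows that $S$ is $C^2$. Taking limits shows that $-\mathbb G\Phi$ is $C^2$ with the asserted derivatives. Finally, $\Phi(a;sV,\lambda I)=\frac{s^2}{2\lambda}f_V(a)$, and we take $G(V)=-\mathbb Gf_V$. □

We work on this probability space for the rest of the section. Constants in $O(\cdot)$ may depend on the sample path. Put $q=r(r+1)/2$.

**Lemma 5.3** The point $w_0$ is critical for $S$, and $S(w_0)=r\varphi(s)$. The Hessian $\nabla^2S(w_0)$ is nonsingular, has exactly $q$ negative eigenvalues, and is negative definite in the variable $\Lambda$.

*Proof.* At $w_0$ we have $x_j=(s/\lambda)\,\mathrm{soft}(t_j,\tau)$, where $t_j=\langle a,v_j\rangle$. Sign symmetry and Lemma 5.1 give $\mathbb E[ax^T]=sV$ and $\mathbb E[xx^T]=I$. They also give $S(w_0)=r(s^2/2-\lambda)=r\varphi(s)$.

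Sign symmetry removes the cross terms in (5.3), leaving

$$
\nabla^2S(w_0)[\dot P,\dot\Lambda]=\sum_{j,l}\Big\{\dot P_{jl}^2-\lambda^{-1}\mathbb E\big[\mathbf 1_{|t_j|>\tau}(\dot P_{jl}t_l-\dot\Lambda_{jl}x_l)^2\big]\Big\}.
$$

This is a direct sum of $q$ binary forms. For $j=l$, the coefficient of $\dot\Lambda_{jj}^2$ is $-1/\lambda$. The maximum over $\dot\Lambda_{jj}$ is $\varphi''(s)\dot P_{jj}^2$, by (5.2).

For $j\ne l$, the coefficient of $\dot P_{jl}^2$ vanishes by (5.1). The overlap property makes the coefficient of $\dot P_{jl}\dot\Lambda_{jl}$ positive and that of $\dot\Lambda_{jl}^2$ negative. Every binary form therefore has one positive and one negative eigenvalue. □

Let $\kappa(V)$ be the least eigenvalue of the Riemannian Hessian of $G$ at $V$.

**Lemma 5.4** Almost surely, $G$ has a unique minimizer $V_*$ up to signed permutations of the columns, and $\kappa_*:=\kappa(V_*)>0$.

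*Proof.* The set where $f_V$ is not locally $C^2$ is the union of the subspheres $\{\langle a,\pm v_j\rangle=\tau\}$. Since $d\ge3$, this set determines $\{\pm v_j\}$. Hence $G(V)-G(V')$ has positive variance unless $V$ and $V'$ differ by a signed permutation. A continuous Gaussian process on a compact metric space whose increments all have positive variance has almost surely a unique minimizer (Kim & Pollard, 1990, Lemma 2.6). We apply this on the quotient by signed permutations.

The derivative of $f_V$ in a tangent direction $\dot V$ is $2\sum_j\mathrm{soft}(t_j,\tau)\langle a,\dot v_j\rangle$. If this is constant in $a$, it has no kink across $\{t_j=\tau\}$. Then $\langle a,\dot v_j\rangle$ vanishes on that subsphere, which spans $\mathbb R^d$, so $\dot V=0$. Thus the gradient of $G$ at each point is a nondegenerate Gaussian vector.

Fix a point $V_0$ and a chart, and put $N=\nabla G(V_0)$. Gaussian regression gives $G=G_0+\sum_kN_kg_k$, where $G_0$ is independent of $N$ and the $g_k$ are deterministic with $\nabla g_k(V_0)=e_k$. Each $g_k(V)$ is the covariance of $f_V$ with a bounded function, so it is $C^2$ by the argument of Lemma 5.2.

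On a deterministic neighbourhood of $V_0$, the equation $\nabla G=0$ is equivalent to

$$
N=\Psi(V):=-[\nabla g_1(V),\nabla g_2(V),\dots]^{-1}\nabla G_0(V).
$$

A degenerate critical point of $G$ makes $N$ a critical value of $\Psi$. Conditionally on $G_0$, this has probability zero, by Sard's theorem for $C^1$ maps between spaces of equal dimension. Finitely many such neighbourhoods cover $\mathrm{St}(d,r)$. □

### 5.3 *Location of the KKT pairs*

**Lemma 5.5** There is $\eta>0$, depending only on $d,r,\theta$, such that the following holds almost surely. Uniformly over KKT pairs with

$$
F(X)\le\min F+\eta n, \tag{5.4}
$$

we have $w=w_0+O(n^{-1/2})$, and the fraction of zero entries of $X$ tends to $\mathbb P(|t_1|\le\tau)$. For global minimizers $X$, every cluster point of the polar factors $V$ minimizes $G$.

*Proof. Comparison points.* Fix $V'\in\mathrm{St}(d,r)$. By Lemmas 5.2 and 5.3, $S_n(sV',\cdot)$ has a local maximizer $\Lambda=\lambda I+O(n^{-1/2})$. The associated rows $x$ satisfy $\mathbb E_n[xx^T]=I$ and define a feasible point. Its value $F/L$ is at most $S_n(sV',\Lambda)$, because $-\frac12\|U\|^2\le\frac12\|sV'\|^2-\langle sV',U\rangle$ for every $U$. Therefore

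$$
\min F/L\le r\varphi(s)+n^{-1/2}\Big(\frac{s^2}{2\lambda}G(V')+o(1)\Big).
$$

*A deterministic compactness claim.* Take any sequence of data sets whose empirical laws converge weakly to the uniform law, and KKT pairs with $\limsup F/L\le r\varphi(s)$. We claim that $w\to w_0$. Both $U$ and $\Lambda$ are bounded, so we may assume that they converge.

Let $u_j$ be the columns of $U$, put $h_j=\mathrm{soft}(\langle a,u_j\rangle,\theta)$, and write $\|h\|_n^2=\mathbb E_nh^2$. Since $\langle a,u_j\rangle x_j-\theta|x_j|\le h_jx_j$,

$$
\frac FL\ge\sum_j\Big(\tfrac12\|u_j\|^2-\|h_j\|_n\Big)+\sum_j\Big(\|h_j\|_n-\mathbb E_n[h_jx_j]\Big). \tag{5.5}
$$

The terms of the first sum are $\varphi(\|u_j\|)+o(1)$, and those of the second are nonnegative. Hence $u_j\to sv_j$ for unit vectors $v_j$. With $\bar x_j=h_j/\lambda$, we also have $\|x_j-\bar x_j\|_n\to0$.

Write $h=\mathrm{soft}(\cdot,\tau)$. Orthogonality of the columns of $X$ gives $\mathbb E[h(\langle a,v_j\rangle)h(\langle a,v_l\rangle)]=0$ for $j\ne l$. Suppose that $c=\langle v_j,v_l\rangle>0$. Reflection in $v_j^\perp$ rewrites this expectation as

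$$
\mathbb E\Big[\mathbf 1_{\langle a,v_j\rangle>0}\,h(\langle a,v_j\rangle)\big\{h(\langle a,v_l\rangle)-h(\langle a,v_l\rangle-2c\langle a,v_j\rangle)\big\}\Big].
$$

The integrand is nonnegative. It is positive near the direction $v_j+v_l$, where both inner products exceed $\sqrt{d/2}>\tau$. This is a contradiction, and a sign change excludes $c<0$. Thus $P\to sI$.

Write $\lim\Lambda=\lambda I+\Sigma$. Where $\bar x_j\ne0$, equation (3.5) gives $(\Lambda x)_j-\lambda\bar x_j=\theta(\mathrm{sign}\,\bar x_j-z_j)$, which vanishes if $x_j\bar x_j>0$. Consequently

$$
|\bar x_j|\,\big|(\Lambda x)_j-\lambda\bar x_j\big|\le2\theta\,|x_j-\bar x_j|.
$$

Since $\bar x_l$ is bounded, $\mathbb E_n[|\bar x_j|\,\bar x_l\,((\Lambda x)_j-\lambda\bar x_j)]\to0$. By sign symmetry, this limit equals $\Sigma_{jl}(s/\lambda)^3\,\mathbb E[|h(t_j)|h(t_l)^2]$. The overlap property gives $\Sigma=0$, proving the claim.

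*Conclusion.* By the claim, there are $\eta_0>0$ and a weak neighbourhood of the uniform law on which $F/L\le r\varphi(s)+\eta_0$ forces $w\in\mathcal W$. Take $\eta=\eta_0/d$. By the comparison bound, (5.4) implies $w\in\mathcal W$ for large $n$.

At a KKT pair $\nabla S_n=0$, so $\nabla S(w)=O(n^{-1/2})$. As $\mathcal W$ is small, Lemma 5.3 gives $w=w_0+O(n^{-1/2})$. The fraction of zeros converges because the cells vary continuously in measure. Finally,

$$
F/L=S_n=r\varphi(s)+n^{-1/2}\Big(\frac{s^2}{2\lambda}G(V)+o(1)\Big).
$$

Comparison with $V'=V_*$ proves the last assertion. □

### 5.4 *The limit law*

**Theorem 5.6** Suppose that Assumption 3.1 holds and $\mu=2\theta\sqrt n/d$ with $0<\theta<\theta_c$.

1. For any measurable choice of KKT pairs $(X_n,Z_n)$ with $X_n$ globally optimal,
$$
\frac{\rho^*(X_n,Z_n)}{n^{3/2}}\ \longrightarrow\ \frac{4\lambda(1-\lambda)}{d\,\kappa_*}\qquad\text{in distribution.}
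$$
The limit is almost surely positive and finite.

2. For each $\delta>0$ there is $c>0$ such that, for all large $n$, with probability at least $1-\delta$, every KKT pair satisfying (5.4) is unstable at every $\rho\le c\,n^{3/2}$.

*Proof.* Consider a KKT pair satisfying (5.4), and either choice $J=J^\pm$. With $y$ as in (5.3) and $\dot\Lambda$ symmetric, put

$$
K_\beta(\dot U,\dot\Lambda)=\|\dot U\|^2-\mathbb E_n[y^T(\Lambda+\beta D)^{-1}y].
$$

The expression

$$
H_\beta(\xi)+\|\dot U-\mathbb E_n[a\xi^T]\|^2=\|\dot U\|^2+\mathbb E_n[\xi^T(\Lambda+\beta D)\xi-2\xi^T\dot U^Ta]
$$

is strictly convex in $\xi$. Dualizing the tangency constraint by the term $2\,\mathbb E_n[\xi^T\dot\Lambda x]$ gives

$$
\min_{\xi\ \mathrm{tangent}}\big\{H_\beta(\xi)+\|\dot U-\mathbb E_n[a\xi^T]\|^2\big\}=\max_{\dot\Lambda}K_\beta(\dot U,\dot\Lambda). \tag{5.6}
$$

If the right-hand side takes a negative value, so does $H_\beta$. If it is positive definite in $\dot U$, then $H_\beta$ is positive definite. To see the latter, take $\dot U=\mathbb E_n[a\xi^T]$, and use (3.6) directly when this matrix is zero.

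Now fix $\omega>0$ and let $\beta=\omega\sqrt n$. Since $\Lambda\to\lambda I$, block inversion gives

$$
(\Lambda+\beta D)^{-1}=\Lambda_\sigma^\dagger+\beta^{-1}(D+o(1)).
$$

Hence, uniformly on unit directions,

$$
K_\beta=\nabla^2S_n-\beta^{-1}\big(\mathbb E_n\|Dy\|^2+o(1)\big).
$$

Because $\nabla S_n=0$, we may compute this Hessian in the coordinates $(V,w)$.

For a direction with $\dot w=0$, we have $y_j=s\langle a,\dot v_j\rangle+o(1)$ and $\dot v_j\perp v_j$. By (5.1),

$$
\mathbb E_n\|Dy\|^2=s^2(1-\lambda)\|\dot V\|^2+o(1).
$$

Since $S$ does not depend on $V$, Lemmas 5.2 and 5.5 give

$$
K_\beta=\begin{pmatrix}n^{-1/2}(A+o(1))&O(n^{-1/2})\\O(n^{-1/2})&\nabla^2S(w_0)+o(1)\end{pmatrix},\qquad
A=\frac{s^2}{2\lambda}\Big(\operatorname{Hess}G(V)-\frac{2\lambda(1-\lambda)}\omega I\Big). \tag{5.7}
$$

The errors are uniform over the pairs considered.

By Lemma 5.3, the lower right block is nonsingular with $q$ negative eigenvalues. Its Schur complement is $n^{-1/2}(A+o(1))$. The $\dot\Lambda$-block is negative definite of size $q$, and its Schur complement is the right-hand side of (5.6). By additivity of inertia, these two Schur complements have the same numbers of negative and of zero eigenvalues.

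It follows that, for each fixed $\varepsilon>0$ and all large $n$:

- if $\kappa(V)\ge2\lambda(1-\lambda)/\omega+\varepsilon$, then $H_\beta$ is positive definite;
- if $\kappa(V)\le2\lambda(1-\lambda)/\omega-\varepsilon$, then $H_\beta$ takes a negative value.

For global minimizers, $\kappa(V)\to\kappa_*>0$ by Lemmas 5.4 and 5.5. Apply Lemma 3.3, with $J^-$ in the first case and $J^+$ in the second. Since $\rho=L\beta=2\omega n^{3/2}/d$, the convergence in part (1) holds almost surely on our probability space, and hence in distribution.

For part (2), put $\bar\kappa=\max_V\kappa(V)\in(0,\infty)$. On the event $c<4\lambda(1-\lambda)/(d\bar\kappa)$, all pairs satisfying (5.4) are eventually unstable at $cn^{3/2}$, and therefore at all smaller penalties. The probability of this event tends to one as $c\downarrow0$. □

## 6. Consequences for the MIALM

We say that the subproblems are *solved to second order* if, in addition to the gradient test, the form (3.3) at $X=X^{k+1}$ is at least $-\epsilon_k\|\Xi\|^2$. Here $\rho=\rho_k$, $J$ is the zero set of $Y^{k+1}$, and $\hat\Lambda$ is the symmetric part of $X^T(2B^TBX-Z^{k+1})$. By (3.4), local minimizers of the subproblems satisfy this condition.

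**Corollary 6.1** Suppose that the subproblems are solved to second order. On the event of Theorem 4.1, every run with a cluster point satisfying $F\le-(r-\frac12)n/d$ has

$$
\lim_k\rho_k\ge c\,n^{5/4}/\sqrt{\log n}.
$$

On the event of Theorem 5.6(2), every run with a cluster point satisfying (5.4) has $\lim_k\rho_k\ge c\,n^{3/2}$.

*Proof.* We may assume that $\bar\rho=\lim_k\rho_k$ is finite. The penalty rule then gives $X^k-Y^k\to0$. Since $\{Z^k\}$ is bounded, the cluster point extends along a subsequence to a KKT pair $(X,Z)$. Along this subsequence, the zero set of $Y^k$ is eventually contained in that of $X$. The tangent spaces and the matrices $\hat\Lambda$ converge, so $\mathcal H^{J^+}_{\bar\rho}$ is positive semidefinite. Thus the pair is not unstable at $\bar\rho$. □

**Corollary 6.2** Under the assumptions of Theorem 5.6, for each $\delta>0$ there is $c>0$ such that the following holds for large $n$ with probability at least $1-\delta$. At every KKT pair satisfying (5.4), and for every $\rho>0$, the form $\mathcal H_\rho^{J^+}$ is either indefinite or has condition number at least $cn$.

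*Proof.* The size of $J^+$ is proportional to $n$. Hence some nonzero tangent vector $\Xi$ is supported on $J^+$ and satisfies $B\Xi=0$. As $\hat\Lambda\succ0$, the largest eigenvalue is at least $\rho$. Suppose that the form is positive semidefinite. By Theorem 5.6(2), $\rho$ is then at least of order $n^{3/2}$.

For every $\beta$ we have $K_\beta\le\nabla^2S_n$, and the latter has the block structure (5.7) with $\omega=\infty$. Take $\dot U=\dot VP$ with $\|\dot V\|=1$. The right-hand side of (5.6) is then at most $O(n^{-1/2})$, and so are both nonnegative terms on the left at the minimizing $\xi$. The second term keeps $\mathbb E_n\|\xi\|^2$ bounded away from zero. The least eigenvalue of $\mathcal H_\rho^{J^+}$ is therefore $O(Ln^{-1/2})=O(n^{1/2})$. The implied constants are almost surely finite, which gives the claim. □

**Remark 6.3**

1. In the setting of Theorem 5.6, the initial value $\lambda_{\max}^2/2$ exceeds the threshold of a global minimizer with probability tending to one. Every fixed multiple of $\lambda_{\max}$ falls below it with probability tending to one.

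2. Some restriction on the objective value is necessary. If $\mu>2$, then $X=[e_1,\dots,e_r]$ belongs to a KKT pair with $\hat\Lambda=(2-\mu)I$, and all tangent vectors are supported on $J^-$. Its threshold is at most $2\lambda_{\max}+\mu$.

3. Corollary 6.1 needs the second-order condition. We do not exclude that a first-order inner solver converges with a smaller penalty. A nearly optimal limit would then be a saddle point of its own subproblem.

## 7. Conclusions

On the Gaussian SPCA test, with fixed numbers of samples and components and a fixed subcritical sparsity level, the penalty threshold of the MIALM at a global minimizer is of exact order $\lambda_{\max}^{3/2}$. Its limit law is determined by the curvature of an explicit Gaussian field at its minimum. For fixed $\mu$ and $r\ge2$ we have proved only the lower bound of order $n^{5/4}/\sqrt{\log n}$. Whether the exponent $5/4$ is sharp remains open, as does the case in which $m$ grows with $n$.

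## References

Anstreicher, K. M. & Wright, M. H. (2000) A note on the augmented Hessian when the reduced Hessian is semidefinite. *SIAM J. Optim.*, **11**, 243–253.

Bertsekas, D. P. (1982) *Constrained Optimization and Lagrange Multiplier Methods*. New York: Academic Press.

Chen, S. & Huang, W. (2026) From manifold identification to Newton acceleration on intersections: sparse Stiefel optimization. arXiv:2607.12877.

Chen, S., Ma, S., So, A. M.-C. & Zhang, T. (2020) Proximal gradient method for nonsmooth optimization over the Stiefel manifold. *SIAM J. Optim.*, **30**, 210–239.

Debreu, G. (1952) Definite and semidefinite quadratic forms. *Econometrica*, **20**, 295–300.

Deng, K. & Peng, Z. (2023) A manifold inexact augmented Lagrangian method for nonsmooth optimization on Riemannian submanifolds in Euclidean space. *IMA J. Numer. Anal.*, **43**, 1653–1684.

Fernández, D. & Solodov, M. V. (2012) Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. *SIAM J. Optim.*, **22**, 384–407.

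Journée, M., Nesterov, Y., Richtárik, P. & Sepulchre, R. (2010) Generalized power method for sparse principal component analysis. *J. Mach. Learn. Res.*, **11**, 517–553.

Kim, J. & Pollard, D. (1990) Cube root asymptotics. *Ann. Statist.*, **18**, 191–219.

Li, L., Deng, K., Hu, J. & Cui, C. (2026) Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization. arXiv:2611.40934.

Shapiro, A. (1991) Asymptotic analysis of stochastic programs. *Ann. Oper. Res.*, **30**, 169–186.

Si, W., Deng, Z. & Huang, W. (2026) A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity. arXiv:2612.03301.

van der Vaart, A. W. & Wellner, J. A. (1996) *Weak Convergence and Empirical Processes*. New York: Springer.

Xu, M., Jiang, B., Liu, Y.-F. & So, A. M.-C. (2024) On the oracle complexity of a Riemannian inexact augmented Lagrangian method for Riemannian nonsmooth composite problems. arXiv:2410.00482.

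Zhou, Y., Bao, C. & Ding, C. (2022) On the robust isolated calmness of a class of nonsmooth optimizations on Riemannian manifolds and its applications. arXiv:2208.07518.

Zhou, Y., Ding, C. & Zhang, Y. (2023) Strong variational sufficiency of nonsmooth optimization problems on Riemannian manifolds. arXiv:2308.06793.
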